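# Reinforcement Learning in Filter-Stable POMDPs Reduces to Next-Observation Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

If the filter of a POMDP forgets its prior within $l$ steps, the POMDP is close to an MDP whose states are windows of $l$ recent actions and observations. With $A$ actions and $Y$ observations there are $(AY)^l$ windows, which is prohibitive when observations are rich. We prove that, apart from logarithmic factors, $Y$ enters the cost of reinforcement learning only through a supervised problem: predicting the next observation from a window. Given any learner for this problem as a black box, our algorithm finds a near-optimal policy. Its overhead is $A^{O(l)}$ times a polynomial in the number of hidden states, the horizon, the inverse accuracy and $\log Y$. This is polynomial for a fixed action set and forgetting rate. No planning oracle and no coverage or observability assumption is needed. With a spectral predictor we obtain an unconditional algorithm whose running time grows as $Y^{l/2+2}$, up to logarithms. Under uniform filter stability, the leading term $l/2$ is optimal for statistical query algorithms, and for all algorithms under the standard random XOR hypothesis. A linear architecture fixed in advance needs $Y^{(1-o(1))l}$ features.

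## 1 Introduction

Reinforcement learning (RL) agents rarely see the state of the system they control. The standard model for this situation is the Partially Observable Markov Decision Process (POMDP), in which a good action may depend on everything seen so far. Both planning and learning are intractable in general.

A common remedy is to keep only the last $l$ actions and observations. Kara and Yüksel [2023] justified this under filter stability. Anjarlekar, Etesami and Srikant [2025] call the windows *superstates*, and analyze TD learning and policy optimization on the resulting Superstate MDP. If each Bayes update contracts by a factor $1-\rho$, the required window length is about

$$\frac{\log(1/(1-\gamma))}{\log(1/(1-\rho))},$$

where $\gamma$ is the discount factor. Even with two actions and $\rho=1/2$, the number of superstates is therefore not polynomial in the number of observations and the horizon. To obtain scalability, Anjarlekar et al. use linear function approximation. Their guarantee contains the approximation error of the features as an unquantified term, and they suggest LSTMs and Transformers as a next step.

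This raises the following question: *Does filter stability make RL scalable to large observation spaces, and what must a function approximator be able to do for this to happen?* There are two difficulties.

- A trained network is accurate only on its training distribution and gives no confidence sets. Nothing tells the agent where to explore, and it cannot count visits to hidden states.
- Even a perfect model of the Superstate MDP leaves a planning problem with $(AY)^l$ states and a long horizon.

Our contributions are as follows.

- **A reduction from RL to prediction (Theorem 1).** It suffices to predict the next observation and reward on i.i.d. sequences of length $l+1$. The predictor may have any architecture and may behave arbitrarily off its training distribution. Exploration and planning then have an overhead that is polylogarithmic in $Y$. The theorem covers uniform filter stability, stability in expectation, observable POMDPs and multi-step decodable POMDPs.

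- **An exploration rule for black-box models (Lemmas 2 and 3).** The agent seeks sequences that its predictors find much more likely with the preceding context than without it. Until such a sequence occurs, the model is accurate under every policy. A policy that often produces one must be reaching a rarely visited hidden state.

- **The optimal exponent (Theorems 2 and 3).** A spectral predictor gives running time $Y^{l/2+2}$ times the overhead, roughly the square root of the number of observation windows. Under exactly the assumption of Anjarlekar et al., we show that the leading term $l/2$ cannot be reduced. This is unconditional for statistical query algorithms and conditional for general ones.

- **A limit on linear function approximation (Theorem 3).** Features fixed in advance must have dimension $Y^{(1-o(1))l}$ to represent the optimal Q-function. In the worst case they save almost nothing over a table.

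## 2 Related Work

**Finite-window methods.** Kara and Yüksel [2023], Cayci et al. [2024], Anjarlekar et al. [2025], Jordan and Kamgarpour [2026] and Huang et al. [2026] learn window policies under filter stability. These methods either tabulate the windows or rely on a function class that approximates the value functions. For observable POMDPs, Golowich et al. [2022a,b] plan and learn in time $(AY)^{O(l)}$. Dobson et al. [2026] give quasi-polynomial planning for a class of decodable POMDPs.

**Learning with oracles.** Efroni et al. [2022] and Liu et al. [2022] obtain sample-efficient algorithms by optimizing over confidence sets. Guo et al. [2023] use likelihood maximization over low-rank models and build bonuses from the fitted features. Our predictor exposes no features or latent states. Rohatgi and Foster [2025] study which supervised oracles suffice in block MDPs. We know of no earlier reduction of the present kind for filter-stable POMDPs.

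**Techniques that we build on.** Treating unknown situations optimistically goes back to Kearns and Singh [2002] and Brafman and Tennenholtz [2002]. Ratios between a transition density and a marginal are used for exploration in MDPs by Misra et al. [2020] and Amortila et al. [2024]. Measuring progress by newly covered hidden states follows Golowich et al. [2022b]. Our planner combines multilevel Monte Carlo [Giles, 2008], in a form close to Beck et al. [2023], with the reweighted random grids of Rust [1997]. Our spectral predictor is a simple version of known estimators for low-rank distributions [Huang et al., 2018; Jain and Orlitsky, 2020].

**Lower bounds.** Mossel and Roch [2005] and Sharan et al. [2018] embed parities in hidden Markov models. We adapt this idea so that every Bayes update contracts while the loss in value stays constant. The statistical query, dimension and combination-lock arguments are of standard types [Feldman et al., 2015; Kamath et al., 2020; Krishnamurthy et al., 2016].

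## 3 Problem Description and Prior Results

### 3.1 POMDP Model and Notation

The POMDP has $S$ hidden states, $A\ge2$ actions and $Y$ observations. Its transition kernel is $\mathcal P(s'\mid s,a)$, its observation kernel is $\Phi(y\mid s)$, and its initial law is $\pi_0$.

- After action $a_t$ the agent sees $y_{t+1}\sim\Phi(\cdot\mid s_{t+1})$ and a reward bit $z_t$ with mean $r(s_t,a_t)\in[0,1]$. A real reward in $[0,1]$ can be turned into such a bit.
- A *word* is a sequence of action–observation pairs. We write $H_{i:t}=(a_i,y_{i+1},\dots,a_{t-1},y_t)$ and $H_t=H_{0:t}$. Policies act on the history $H_t$.
- For a prior $u$ and a word $w$, let $p_u(w)$ be the probability of the observations of $w$ when its actions are played from $s_0\sim u$. If $p_u(w)>0$, let $\pi_u(w)$ be the posterior of the current state, and let $\sigma_u(z,y\mid w,a)$ be the law of the next reward bit and observation. Omitting $z$ denotes the marginal of $y$.
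- The normalized value of a policy is $J(\mu)=\mathbb E^\mu\sum_t c_t\,r(s_t,a_t)$, where $c_t=(1-\gamma)\gamma^t$. Its maximum $J^*$ is attained by a deterministic policy $\mu^*$.

The learner knows $S,A,Y,\gamma$ and runs episodes started from $\pi_0$. We count arithmetic operations at unit cost and use $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$.

### 3.2 Filter Stability

The following is the condition of Anjarlekar et al. [2025].

**Assumption 1 (Uniform filter stability).** There is $\rho\in(0,1)$ such that

$$\|\pi_b(ay)-\pi_u(ay)\|_{TV}\le(1-\rho)\|b-u\|_{TV}$$

for all priors $b,u$ and all pairs $(a,y)$ for which both posteriors are defined.

Our reduction needs less. Two filters need only agree on words that are plausible under both priors. For $R\ge1$ define

$$\delta_l(R)=\sup_{b,u,W}\ \sum_{w\in W}\min\{p_b(w),\,R\,p_u(w)\}\ \|\pi_b(w)-\pi_u(w)\|_{TV}.\tag{1}$$

Here $W$ is the set of words of length $l$ consistent with a deterministic policy, and $b,u$ are supported on the states reachable at some common time. Terms of weight zero are omitted.

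**Lemma 1.**

(a) Under Assumption 1, $\delta_l(R)\le(1-\rho)^l$.

(b) For any prior $\nu$ of full support, $\delta_l(R)\le(1+R)\sup_{b,\mu}\mathbb E_b^\mu\|\pi_b(H_l)-\pi_\nu(H_l)\|_{TV}$.

(c) If at each time $t\ge l$ the last $l$ pairs determine $s_t$ on all possible trajectories, then $\delta_l(R)=0$.

All proofs are in Appendix A. Part (b) applies to $\alpha$-*observable* POMDPs, in which $\|\Phi^\top(b-u)\|_1\ge\alpha\|b-u\|_1$ for all priors. For these, Golowich et al. [2022a, Theorem 4.1] show that the supremum in (b), with $\nu$ uniform, is at most $\xi$ once $l\ge C\alpha^{-4}\log(S/\xi)$, for a universal constant $C$.

### 3.3 The Window Prediction Problem

A *record from $u$* is obtained by drawing $s_0\sim u$, playing $l+1$ uniformly random actions, and keeping the actions, observations and reward bits.

**Definition 1.** A *predictor* assigns a distribution $\hat\sigma(z,y\mid w,a)$ to each action $a$ and each word $w$ of length at most $l$. A *query* evaluates a marginal probability of $z$ or $y$, or samples $y$. The predictor is *$\eta$-accurate for $u$* if, for a record from $u$,

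$$\mathbb E\,\|\hat\sigma(\cdot\mid H_j,a_j)-\sigma_u(\cdot\mid H_j,a_j)\|_{TV}\le\eta\qquad(0\le j\le l).$$

A *window learner* takes $n_0(\eta,\beta)$ independent records from an unknown prior $u$ and returns an $\eta$-accurate predictor with probability at least $1-\beta$.

This is ordinary supervised learning, with the same distribution for training and testing. By Pinsker's inequality, any autoregressive model whose expected log loss is within $2\eta^2$ of the optimum at each position is $\eta$-accurate.

## 4 Algorithm and Theoretical Results

Fix $l\ge1$ and $\varepsilon\in(0,1)$, and set

$$\varepsilon_0=\frac\varepsilon8,\quad T=\Big\lceil\frac{\log(1/\varepsilon_0)}{1-\gamma}\Big\rceil,\quad M=ST+1,\quad\theta=\frac{\varepsilon_0}{STM},\quad R=\frac{2T^2}{\theta\varepsilon_0},\quad\eta=\frac{\varepsilon_0}{2TRlA^{l+1}}.$$

Note that $R=O(S^2T^4/\varepsilon^2)$ does not depend on $l$, $A$ or $Y$.

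### 4.1 Defining an Optimistic Model from Predictors

For $0\le i<T$, let $u_i$ be the law of $s_i$ under some data-collecting policy, so that $u_0=\pi_0$. Let $\hat\sigma_i$ be a predictor trained on records from $u_i$. Write $t^-=\max\{t-l,0\}$. The *model* generates $(z_t,y_{t+1})$ from the current superstate according to

$$\hat\sigma(\cdot\mid H_t,a_t):=\hat\sigma_{t^-}(\cdot\mid H_{t^-:t},a_t).$$

A segment $w=H_{i:t}$ of length at most $l$ now has two likelihoods:

$$m_i(w\mid H_i)=\prod_{j=i}^{t-1}\hat\sigma(y_{j+1}\mid H_j,a_j),\qquad q_i(w)=\prod_{j=i}^{t-1}\hat\sigma_i(y_{j+1}\mid H_{i:j},a_j).$$

The first uses the context before time $i$, and the second does not.

**Definition 2.** An *alarm* occurs at time $t<T$ if $m_i(H_{i:t}\mid H_i)>R\,q_i(H_{i:t})$ for some $i$ with $t^-\le i<t$. Let $\tau$ be the first alarm time, or $T$ if there is none.

Whether an alarm occurs at time $t$ depends only on $t$ and the last $2l$ pairs. We define the *stopped loss* in the POMDP and in the model by

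$$L(\mu)=\mathbb E^\mu\sum_{t<\tau}c_t(1-z_t),\qquad\hat L(\mu)=\hat{\mathbb E}^\mu\sum_{t<\tau}c_t(1-z_t).$$

A policy has small stopped loss if it either earns high reward or raises an early alarm.

### 4.2 How Good Is the Optimistic Model?

In this subsection, each $\hat\sigma_i$ is $\eta$-accurate for $u_i$. The first lemma holds for all policies, including those that the data do not cover.

**Lemma 2.** Every deterministic policy satisfies $|L(\mu)-\hat L(\mu)|\le T\delta_l(R)+\varepsilon_0$.

Call a pair $(i,s)$ with $i<T$ *covered* if $u_i(s)\ge\theta$. The second lemma says that alarms are rare unless the policy reaches uncovered pairs.

**Lemma 3.** In the true POMDP, every deterministic policy satisfies

$$\mathbb P^\mu(\tau<T)\le\varepsilon_0+\sum_{(i,s)\text{ uncovered}}\mathbb P^\mu(s_i=s).$$

The two lemmas use the same likelihood ratio in opposite directions. Before an alarm, the model's law of the current window is at most $Rq_i$, which is essentially a multiple of the training law. Errors on the training law therefore control the error of the model. Conversely, the future of a covered state is dominated by the training law. No sequence model, however wrong, can often exceed the likelihood of that law by a factor $R$.

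### 4.3 Planning Without Enumerating Superstates

We need a way to estimate nested expectations from a sample that does not depend on the integrand.

**Lemma 4.** Let $\nu(\cdot\mid w,a)$ be distributions over observations. Given a function $g$, define $F(w)=g(w)$ for $|w|=l$, and for $|w|<l$ define

$$F(w,a)=g(w,a)+\mathbb E_{y\sim\nu(\cdot\mid w,a)}F(way),\qquad F(w)=\min_aF(w,a).\tag{2}$$

For $\zeta\in(0,1)$ one can draw, using only $\nu$, a random tree of size $A^{O(l)}(R/\zeta)^5$ with the following property. For each fixed action $a$ and each fixed $g$ with $0\le F(w)\le R$ for all $w$, one pass over the tree estimates $F(\emptyset,a)$ within $\zeta$ with probability at least $3/4$.

At time $t$ we apply this with $\nu=\hat\sigma_t$. The alarm bounds the importance weights by $R$, so the same trees serve every history. After $2l$ steps of lookahead the initial history has left the window. The number of states that must be evaluated then stops growing with the depth.

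**Lemma 5.** For arbitrary predictors, a randomized algorithm returns a deterministic policy $\mu$ that satisfies $\hat L(\mu)\le\min_{\mu'}\hat L(\mu')+\varepsilon_0$ with probability at least $1-\beta$. Constructing $\mu$, and computing each of its actions, takes at most

$$\Gamma=A^{O(l)}\,\mathrm{poly}\big(S,T,1/\varepsilon,\log Y,\log(1/\beta)\big)\tag{3}$$

operations and queries.

### 4.4 A Learning Algorithm That Uses Only Prediction

**Algorithm 1.** Let $\beta_0=\beta/(M(T+2))$, and let $\mu_0$ be a constant policy.

1. For $n=1,\dots,M$:
   - For each $i<T$, collect $n_0(\eta,\beta_0)$ records as follows. Choose one of $\mu_0,\dots,\mu_{n-1}$ uniformly and follow it for $i$ steps. Then play $l+1$ random actions, and keep only these last steps. Train $\hat\sigma_i$ on the records with the window learner.
   - Compute $\mu_n$ from these predictors by Lemma 5, with failure probability $\beta_0$.
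2. Estimate the $T$-step return of each of $\mu_1,\dots,\mu_M$ within $\varepsilon_0$ from fresh episodes, each with failure probability $\beta_0$. Return the best policy $\hat\mu$.

We can now state the main result.

**Theorem 1.** For every POMDP and every window learner for it, Algorithm 1 returns with probability at least $1-\beta$ a policy satisfying

$$J^*-J(\hat\mu)\le\varepsilon+2T\,\delta_l(R).$$

It calls the learner $MT$ times and uses $MT\,n_0(\eta,\beta_0)+O(M\varepsilon^{-2}\log(1/\beta_0))$ episodes of length at most $T+l$. Outside the learner, it spends at most $\Gamma$ operations and queries per step of interaction, with $\Gamma$ of the form (3). The same bound holds for each action of $\hat\mu$.

**Corollary 1.** Under Assumption 1, take

$$l=l^*:=\Big\lceil\frac{\log(2T/\varepsilon)}{\log(1/(1-\rho))}\Big\rceil.$$

Then $\hat\mu$ is $2\varepsilon$-optimal with probability at least $1-\beta$. For fixed $A$ and $\rho$, both $1/\eta$ and $\Gamma$ are polynomial in $S$, $1/(1-\gamma)$, $1/\varepsilon$, $\log Y$ and $\log(1/\beta)$. The same holds for $\alpha$-observable POMDPs with fixed $A$ and $\alpha$, using $l=O(\alpha^{-4}\log(ST/\varepsilon))$.

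This follows by substituting Lemma 1 into Theorem 1. Hence any such class of POMDPs whose windows can be predicted in polynomial time can also be learned in polynomial time, even if it has exponentially many observations.

### 4.5 A Square-Root Algorithm

The two halves of a record are independent given the hidden state between them. Their joint law is therefore a matrix of rank at most $S$, which can be estimated without seeing most of its entries.

**Lemma 6.** Every POMDP has a window learner with

$$n_0=\tilde O\big(S\,(S+(AY)^{l/2+1})/\eta^2\big),$$

training time $\tilde O(n_0\,\mathrm{poly}(S))$ and query time $\tilde O(SY)$. Here $\tilde O$ hides factors polynomial in $l$ and $\log(SAY/\beta)$. If computation is unrestricted, then $n_0=\mathrm{poly}(S,A,Y,l,1/\eta,\log(1/\beta))$ suffices.

**Theorem 2.** There is an algorithm, using no oracle, that attains the guarantee of Theorem 1 in every POMDP in total time

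$$Y^{l/2+2}\cdot A^{O(l)}\,\mathrm{poly}\big(S,T,1/\varepsilon,\log Y,\log(1/\beta)\big).$$

### 4.6 Can the Exponent Be Improved?

By Corollary 1 and the last claim of Lemma 6, polynomially many episodes suffice for fixed $A$ and $\rho$. Any barrier in $Y$ must therefore be computational. We use a standard hypothesis [Applebaum et al., 2010; Feldman et al., 2015].

**Hypothesis 1 (Noisy random XOR).** Fix $k\ge3$ and $c>0$. A sample is a pair $(x,e)$ with $x$ uniform in $[n]^k$ and $e\in\{\pm1\}$. In the planted case, $e=f(x_1)\cdots f(x_k)$ with probability $3/4$, for a hidden uniformly random $f:[n]\to\{\pm1\}$. In the null case, $e$ is an independent uniform sign. No $\mathrm{poly}(n)$-time algorithm distinguishes the cases with constant advantage from $O(n^{k/2-c})$ samples.

A *statistical query* specifies a policy and a $[-1,1]$-valued function of an episode of fixed length $T_0$. It returns the expectation of that function up to a tolerance $\xi$. This models algorithms that use only approximate averages of TD updates or gradients, whatever the architecture. A learner *succeeds* on a family if, for every member, it returns a $\frac1{20}$-optimal policy with probability at least $2/3$.

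**Theorem 3.** Fix $\rho\in(0,1)$ and $k\ge3$, and let $\gamma=(1+(1-\rho)^k)^{-1/(k+1)}$. For every $n$ there is a family of POMDPs satisfying Assumption 1, with $S=4k+3$, $A=3$ and $Y=n+2$, such that the following hold. Implied constants may depend on $k,\rho,T_0$.

(a) Under Hypothesis 1, for no $c>0$ does a successful learner use $O(n^{k/2-c})$ steps of interaction and $\mathrm{poly}(n)$ time, including the time per action of its output.

(b) A successful learner that makes $N$ statistical queries of tolerance $\xi$ has $N/\xi^2=\Omega(n^{k/2})$.

(c) There are $n^k$ histories of length $k$ at which the optimal Q-values of two actions equal $C\pm G/2$, for constants $C$ and $G>0$. For every feature map $\phi(H,a)\in\mathbb R^d$ with $d\le n^k$, some member of the family has, on these pairs,

$$\min_{\vartheta}\|\phi^\top\vartheta-Q^*\|_\infty\ge\tfrac G2\sqrt{1-d/n^k}.$$

Moreover, for a variant of the family with $Y=3$ and $A\to\infty$, every successful learner needs $\Omega(A^k)$ steps of interaction.

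For these instances $1/(1-\gamma)=\Theta(k(1-\rho)^{-k})$. With $\varepsilon=1/40$ and $\rho$ fixed, this gives $l^*=k+O(\log k)$. Under Hypothesis 1, Theorems 2 and 3 thus determine the best exponent of $Y$ along this sequence of discount factors:

$$\Big(\frac12+o(1)\Big)\frac{\log(1/(1-\gamma))}{\log(1/(1-\rho))}.$$

Part (c) shows that fixed linear features need twice this exponent, since with $d=o(n^k)$ they do asymptotically no better than the constant $C$. The last claim shows that a factor $A^{\Omega(l)}$ in the total cost is unavoidable.

## 5 Conclusion

In a filter-stable POMDP with few actions, exploration and planning reduce efficiently to next-observation prediction on short windows. This gives a precise condition under which a recurrent network or Transformer yields a near-optimal policy. The worst-case cost is about the square root of the number of observation windows, and fixed linear features cannot reach it.

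The reduction uses restarts and requires the inverse-polynomial accuracy $\eta$, so it does not cover predictors with a constant irreducible error. We have not optimized the polynomial factors or the constant in $A^{O(l)}$. It would be useful to know whether scalar regression can replace prediction of the whole observation.

## Appendix A: Omitted Proofs

If $W$ is the set of words of a given length consistent with a deterministic policy, then each of $p_b$, $q_i$ and $m_i(\cdot\mid H_i)$ sums to one over $W$. We use this throughout.

### A.1 Proof of Lemma 1

(a) On a word of positive weight in (1), all $l$ updates are defined for both priors. Each contracts by $1-\rho$, and the weights sum to at most one.

(b) By the triangle inequality, the term of $w$ in (1) is at most

$$p_b(w)\|\pi_b(w)-\pi_\nu(w)\|_{TV}+R\,p_u(w)\|\pi_u(w)-\pi_\nu(w)\|_{TV}.$$

Summing over $W$ gives the claim.

(c) On a word of positive weight, both posteriors are the point mass at the state that the word determines. ∎

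### A.2 Proof of Lemma 2

Under uniform actions, $A^{-j}p_{u_i}$ and $A^{-j}q_i$ are probability laws on words of length $j\le l$. Their total variation distance is at most the sum of the expected distances between their one-step kernels, which is at most $j\eta$. Hence

$$\sum_{|w|=j}|q_i(w)-p_{u_i}(w)|\le2lA^l\eta.\tag{4}$$

Generate a *true* process by drawing $(z_t,y_{t+1})$ from $\sigma_{\pi_0}(\cdot\mid H_t,a_t)$. It has the same law of histories as the POMDP, and the same conditional mean reward given $(H_t,a_t)$. Its expected stopped loss is therefore $L(\mu)$.

Run it alongside the model, using a maximal coupling at each step until the two first disagree. The two stopped losses lie in $[0,1]$ and coincide unless the first disagreement happens at a step $t<\tau$. Let $e_t$ be the probability that the first disagreement is at step $t$ and $t<\tau$. Then $|L(\mu)-\hat L(\mu)|\le\sum_{t<T}e_t$.

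Fix $t$, put $i=t^-$, and condition on agreement before step $i$, with common history $H_i$. Let $b=\pi_{\pi_0}(H_i)$ and $u=u_i$. Let $W$ be the set of words of length $t-i$ consistent with $\mu$ after $H_i$.

The true process continues with $w\in W$ with probability $p_b(w)$, and the model does so with probability $m_i(w\mid H_i)$. If there is no alarm at $t$, then $m_i(w\mid H_i)\le Rq_i(w)$. So the probability that both continue with $w$ and $t<\tau$ is at most

$$\min\{p_b(w),Rq_i(w)\}\le\min\{p_b(w),Rp_u(w)\}+R\,|q_i(w)-p_u(w)|.$$

Given this event, and with $a$ the next action of $\mu$, the processes disagree with probability $\|\sigma_b(\cdot\mid w,a)-\hat\sigma_i(\cdot\mid w,a)\|_{TV}\le1$. When $p_u(w)>0$, this is also at most

$$\|\pi_b(w)-\pi_u(w)\|_{TV}+\|\sigma_u(\cdot\mid w,a)-\hat\sigma_i(\cdot\mid w,a)\|_{TV}.$$

Sum these two terms over $W$ against the weights $\min\{p_b,Rp_u\}$. The first contributes at most $\delta_l(R)$ if $t\ge l$. It contributes zero if $t<l$, because then $b=u=\pi_0$. The second contributes at most $RA^{l+1}\eta$ by Definition 1. The remaining weights $R|q_i-p_u|$ are bounded by (4). Thus

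$$e_t\le\delta_l(R)+RA^{l+1}\eta+2RlA^l\eta\le\delta_l(R)+2RlA^{l+1}\eta=\delta_l(R)+\varepsilon_0/T.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $i<t<T$ with $t-i\le l$. Condition on $H_i$ and on $s_i=s$, where $(i,s)$ is covered. Let $E$ be the set of words $w$ of length $t-i$ that are consistent with $\mu$ after $H_i$ and satisfy $m_i(w\mid H_i)>Rq_i(w)$. Then $\sum_{w\in E}q_i(w)\le1/R$.

The conditional law of $H_{i:t}$ on consistent words is $p_s$, the law started from state $s$. Since $p_s\le p_{u_i}/\theta$, (4) gives

$$\mathbb P(H_{i:t}\in E\mid H_i,s_i=s)\le\frac1\theta\Big(\frac1R+2lA^l\eta\Big)\le\frac2{\theta R}=\frac{\varepsilon_0}{T^2}.$$

If $\tau<T$, then either some $(i,s_i)$ is uncovered or one of these at most $T^2$ events occurs. A union bound finishes the proof. ∎

### A.4 Proof of Lemma 4

We define estimators $X_n$ recursively. Let $X_0(w)=0$. For $n\ge1$, let $X_n(w)=g(w)$ if $|w|=l$. Otherwise let $X_n(w)=\min_aX_n(w,a)$, where

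$$X_n(w,a)=g(w,a)+\sum_{j=1}^n\frac1{16^{n-j}}\sum_{h=1}^{16^{n-j}}\big[X_j(way_{jh})-X_{j-1}(way_{jh})\big].$$

The $y_{jh}$ are independent draws from $\nu(\cdot\mid w,a)$, and each recursive call uses fresh randomness. The tree of calls does not depend on $g$.

*Error.* Let $d=l-|w|$. We claim that

$$\mathbb E\,(X_n(w)-F(w))^2\le(13A)^dR^24^{-n}.\tag{5}$$

This is clear if $n=0$ or $d=0$. Assume it for $d-1$, and put $D=(13A)^{d-1}R^2$.

The expectations in the sum telescope, so $X_n(w,a)$ has squared bias at most $D4^{-n}$. By Minkowski's inequality, a bracket at level $j$ has second moment at most $9D4^{-j}$. The brackets are independent, so the variance is at most

$$\sum_{j=1}^n16^{-(n-j)}\,9D4^{-j}\le12D4^{-n}.$$

Thus $X_n(w,a)$ has mean squared error at most $13D4^{-n}$. The squared error of a minimum is at most the sum of the $A$ squared errors, which proves (5).

*Size.* The number of calls satisfies $N_{d,0}=N_{0,n}=1$ and

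$$N_{d,n}\le1+A\sum_{j=1}^n16^{n-j}(N_{d-1,j}+N_{d-1,j-1}).$$

Since $\sum_{j=1}^n16^{n-j}(32^j+32^{j-1})\le\frac{33}{16}32^n$, induction gives $N_{d,n}\le(3A)^d32^n$.

Take the least $n$ with $2^n\ge2(13A)^{l/2}R/\zeta$. The mean squared error of $X_n(\emptyset,a)$ is then at most $\zeta^2/4$, and Markov's inequality gives the success probability. As $A\ge2$, the size is $A^{O(l)}(R/\zeta)^5$. ∎

### A.5 Proof of Lemma 5

Let the state $x$ at time $t$ be the last $\min\{t,2l\}$ pairs, and write $xw$ for the state after appending $w$. Call $(t,x)$ *terminal* if $t\ge T$ or $x$ raises an alarm at $t$. The optimal remaining loss $U_t(x)$ is zero at terminal states. At other states it is $\min_aQ_t(x,a)$, where

$$Q_t(x,a)=c_t\,\hat\sigma(z=0\mid x,a)+\sum_y\hat\sigma(y\mid x,a)\,U_{t+1}(xay).\tag{6}$$

These values lie in $[0,\gamma^t]$, and $U_0(\emptyset)=\min_\mu\hat L(\mu)$.

*Construction.* Put $\zeta=\varepsilon_0/(2T^2)$, and let $B$ be the least odd integer with $B\ge8\log(TA(AY)^{2l}/\beta)$. For each $t<T$, independently draw $B$ trees from Lemma 4 with $\nu=\hat\sigma_t$.

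We define estimates $\hat Q_t$ and $\hat U_t$ on all states, backwards in time. Let $\hat U_t=0$ at terminal states, and $\hat U_t=\min_a\hat Q_t$ elsewhere. Fix a nonterminal $(t,x)$. Let $\tilde Q,\tilde U$ solve the recursion (6) at times $t,\dots,t+l-1$, with final condition $\tilde U_{t+l}=\hat U_{t+l}$.

For $|w|\le l$, let $\Lambda(w)=m_t(w\mid x)/q_t(w)$ if $q_t(w)>0$ and the path from $x$ along $w$ meets no terminal state, its endpoint included. Otherwise let $\Lambda(w)=0$. By Definition 2, $0\le\Lambda\le R$. Dropping time indices, we claim that for $|w|<l$,

$$\Lambda(w)\,\hat\sigma(y\mid xw,a)\,\tilde U(xway)=\hat\sigma_t(y\mid w,a)\,\Lambda(way)\,\tilde U(xway).\tag{7}$$

Both sides vanish if $\Lambda(w)=0$ or $xway$ is terminal. In the remaining case, $m_t(way\mid x)\le Rq_t(way)$. If $q_t(way)>0$, then (7) follows from the definition of $\Lambda$. If $q_t(way)=0$, then $\hat\sigma(y\mid xw,a)=0$, and both sides vanish again.

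By (7), the function $F(w)=\Lambda(w)\tilde U(xw)$ solves (2) with

$$g(w,a)=\Lambda(w)\,c_{t+|w|}\,\hat\sigma(z=0\mid xw,a),\qquad g(w)=\Lambda(w)\,\hat U_{t+l}(xw).$$

Moreover $F(\emptyset,a)=\tilde Q_t(x,a)$. Let $\hat Q_t(x,a)$ be the median of the $B$ estimates of this number, clipped to $[0,\gamma^t]$. Clipping at later times ensures that $0\le F\le R$, as Lemma 4 requires.

*Accuracy.* The function $\hat U_{t+l}$ depends only on the trees of later times. Conditionally on those trees, $g$ is fixed. By Lemma 4 and Hoeffding's inequality, $|\hat Q_t(x,a)-\tilde Q_t(x,a)|>\zeta$ with probability at most $e^{-B/8}$. A union bound excludes this for all $(t,x,a)$ with probability at least $1-\beta$.

The recursion (6) is nonexpansive in the maximum norm. On this event, therefore,

$$\|\hat Q_t-Q_t\|_\infty\le\zeta+\|\hat U_{t+l}-U_{t+l}\|_\infty,$$

and induction gives $\|\hat Q_t-Q_t\|_\infty\le T\zeta$. Let $\mu$ minimize $\hat Q_t$ at nonterminal states and play a fixed action elsewhere. It loses at most $2T\zeta$ per step, so $\hat L(\mu)\le U_0(\emptyset)+\varepsilon_0$.

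*Cost.* The estimates are computed only when needed, and stored. Let $N$ bound the total size of the $B$ trees at any one time, and let $\mathcal W_t$ be the set of words of length $l$ in the trees at time $t$.

Computing $\hat Q_t(x,\cdot)$ requires $\hat U_{t+l}$ at no more than $N$ states. For $j\ge2$, it requires $\hat U_{t+jl}$ only on $\mathcal W_{t+(j-2)l}\times\mathcal W_{t+(j-1)l}$, because a state consists of the last $2l$ pairs. There are thus at most $TN^2$ evaluations, each costing $N\,\mathrm{poly}(l)$. This is of the form (3). ∎

### A.6 Proof of Theorem 1

In round $n$, the records for time $i$ are independent records from $u_i$, the average law of $s_i$ under $\mu_0,\dots,\mu_{n-1}$. With probability at least $1-\beta$, all $MT$ trainings, $M$ planning calls and $M$ evaluations succeed. We work on this event.

Call round $n$ *exploratory* if

$$\sum_{(i,s)\text{ uncovered in round }n}\mathbb P^{\mu_n}(s_i=s)>\varepsilon_0.$$

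In such a round, some uncovered pair has probability more than $\varepsilon_0/(ST)$ under $\mu_n$. In every later round this pair has $u_i(s)\ge\varepsilon_0/(STM)=\theta$, so it is covered. Different exploratory rounds therefore give different pairs, and there are at most $ST$ such rounds. Fix a round $n\le M$ that is not exploratory. By Lemma 3, $\mathbb P^{\mu_n}(\tau<T)\le2\varepsilon_0$.

Let $L_T(\mu)=\mathbb E^\mu\sum_{t<T}c_t(1-z_t)$. Then $L(\mu)\le L_T(\mu)\le L(\mu)+\mathbb P^\mu(\tau<T)$. With $\Delta=T\delta_l(R)+\varepsilon_0$, Lemmas 2 and 5 give

$$\begin{aligned}L_T(\mu_n)&\le\hat L(\mu_n)+\Delta+2\varepsilon_0\le\hat L(\mu^*)+\Delta+3\varepsilon_0\\&\le L(\mu^*)+2\Delta+3\varepsilon_0\le L_T(\mu^*)+2T\delta_l(R)+5\varepsilon_0.\end{aligned}$$

The final selection adds at most $2\varepsilon_0$. Truncation at $T$ adds at most $\gamma^T\le\varepsilon_0$. Hence $J^*-J(\hat\mu)\le2T\delta_l(R)+8\varepsilon_0$. The cost bounds follow from Lemma 5 and Hoeffding's inequality. ∎

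### A.7 Proofs of Lemma 6 and Theorem 2

Treat each $j\le l$ separately, with failure probability $\beta'=\beta/(l+1)$. Let $D$ be the law of $(H_j,a_j,z_j,y_{j+1})$ in a record.

It suffices to find $\hat D$ with $\|\hat D-D\|_1\le\eta$. Indeed, let $\hat\sigma(\cdot\mid w,a)$ be proportional to the positive part of $\hat D(w,a,\cdot)$, or uniform if that part is zero. Nonzero nonnegative vectors $v,\hat v$ satisfy

$$\|v\|_1\,\Big\|\frac v{\|v\|_1}-\frac{\hat v}{\|\hat v\|_1}\Big\|_{TV}\le\|v-\hat v\|_1,$$

and the corresponding bound is trivial when $\hat v=0$. Summing over $(w,a)$ gives $\eta$-accuracy.

Cut the record after $\lfloor(j+1)/2\rfloor$ pairs. The two parts are independent given the hidden state at the cut. After padding with zeros, $D$ is a $K\times K$ matrix of rank at most $S$, with $K=S+2(AY)^{\lceil(l+1)/2\rceil}$.

*Rescaling.* Use two batches of $n\ge CK\log(K/\beta')$ records. Let $\omega_1,\omega_2$ be the empirical row and column marginals of the first batch, with $1/K$ added to each entry. Each has total mass $2$. By a Chernoff bound, with probability at least $1-\beta'/3$ the true marginals are entrywise at most $2\omega_1$ and $2\omega_2$.

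Put $\Psi(x,x')=D(x,x')/\sqrt{\omega_1(x)\omega_2(x')}$. A record $(x,x')$ of the second batch gives an unbiased estimate $Z$ of $\Psi$, whose only nonzero entry is $(\omega_1(x)\omega_2(x'))^{-1/2}$. We have $\|Z\|\le K$. Both $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ are diagonal, with entries at most $2K$. By the matrix Bernstein inequality [Tropp, 2012], with probability at least $1-\beta'/3$ the average $\tilde\Psi$ satisfies

$$\|\tilde\Psi-\Psi\|\le\xi:=C\sqrt{K\log(K/\beta')/n}.$$

In particular, the $(S+1)$-th singular value of $\tilde\Psi$ is at most $\xi$.

*Projection.* With probability $0.99$, randomized subspace iteration finds an orthogonal projection $\Pi$ of rank at most $S$ for which $\|\tilde\Psi-\Pi\tilde\Psi\|$ is at most twice this singular value. It takes time $O((nS+KS^2)\log K)$ [Musco and Musco, 2015]. Run it $h=O(\log(3/\beta'))$ times, and let $\hat\Psi$ be the projection of $\tilde\Psi$ onto the sum of the resulting subspaces.

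With probability at least $1-\beta'/3$, we then have $\|\hat\Psi-\Psi\|\le3\xi$. This difference has rank at most $(h+1)S$. Let $\hat D(x,x')=\sqrt{\omega_1(x)\omega_2(x')}\,\hat\Psi(x,x')$. By the Cauchy–Schwarz inequality,

$$\|\hat D-D\|_1\le2\|\hat\Psi-\Psi\|_F\le6\sqrt{(h+1)S}\,\xi,$$

which is at most $\eta$ for $n=\tilde O(SK/\eta^2)$. We store $\hat\Psi$ in factored form. A query reads $2Y$ entries, each at cost $\tilde O(S)$.

*Unrestricted computation.* Round the parameters $(u,\mathcal P,\Phi,r)$ to a grid of mesh $\eta/\mathrm{poly}(S,Y,l)$. By a stepwise coupling, the resulting class $\mathcal N$ of laws contains one within $\eta/6$ of $D$ in $\ell_1$, and $\log|\mathcal N|$ is polynomial. The minimum distance estimate has error at most three times the best error in $\mathcal N$, plus $O(\sqrt{\log(|\mathcal N|/\beta')/n})$ [Devroye and Lugosi, 2001, Chapter 6]. This proves Lemma 6.

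For Theorem 2, use the spectral learner in Theorem 1. The number of steps of interaction and the training time are at most $Y^{l/2+1}$ times a factor of the form (3). Each step makes at most $\Gamma$ queries, each of cost $\tilde O(SY)$. ∎

### A.8 Proof of Theorem 3

*Construction.* Let $\lambda=1-\rho$. An instance is given by $f=(f_1,\dots,f_k)$ with $f_j:[n]\to\{\pm1\}$. Write $\chi_f(x)=\prod_jf_j(x_j)$.

The states are $\mathsf{start}$, $\mathsf{dead}$, $\mathsf{win}$, and the triples $(j,v,h)$ with $1\le j\le k$ and $v,h\in\{\pm1\}$. A triple has level $j$ and sign $v$. The initial state is $\mathsf{start}$, which has level $0$ and sign $+1$. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere.

The states $\mathsf{start}$ and $\mathsf{win}$ emit their own names, and $\mathsf{dead}$ emits a uniform element of $[n]$. The state $(j,v,h)$ emits a uniform element of $f_j^{-1}(h)$. If that set is empty, the state is never entered and its emission is arbitrary. There are three actions.

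- **Draw.** From level $j<k$ with sign $v$, move to $(j+1,vh,h)$ with probability $\lambda|f_{j+1}^{-1}(h)|/n$ for each $h$, and to $\mathsf{dead}$ with probability $\rho$. From every other state, move to $\mathsf{dead}$.
- **Guess $a\in\{\pm1\}$.** From $\mathsf{win}$, stay. From level $k$ with sign $v$, move to $\mathsf{win}$ with probability $\frac12+\frac{av}4$. In all remaining cases, move to $\mathsf{start}$.

*Assumption 1 holds.* After a guess, the observation identifies the state, so all posteriors agree. After a draw, each element of $[n]$ has likelihood $1/n$ from every state. The Bayes update is then multiplication by a stochastic matrix in which every row puts mass at least $\rho$ on $\mathsf{dead}$. Such a matrix contracts total variation by $1-\rho$.

*Values.* An *attempt* consists of exactly $k$ draws from $\mathsf{start}$, showing some $x\in[n]^k$, followed by a guess $a$. Only an attempt can lead into $\mathsf{win}$. Given the history, it does so with probability $\lambda^k(\frac12+\frac14a\chi_f(x))$.

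Suppose each attempt wins with conditional probability at most $p$. Attempts take $k+1$ steps and do not overlap, so

$$J(\mu)\le\sum_{i\ge1}p(1-p)^{i-1}\gamma^{i(k+1)}=\frac p{\lambda^k+p}.\tag{8}$$

Guessing $\chi_f(x)$ and then staying in $\mathsf{win}$ attains this bound with $p=\frac34\lambda^k$. Hence $J^*=3/7$.

*Simulation from XOR samples.* At each visit to $\mathsf{start}$, take a fresh sample $(x,e)$. Answer the next $k$ consecutive draws with $x_1,\dots,x_k$, and all other draws uniformly. Let an attempt win if its guess equals $e$ and an independent coin of bias $\lambda^k$ succeeds. The responses to all other guesses are determined by the history.

If $e=\chi_f(x)$ with probability $3/4$, this reproduces instance $f$ exactly. With null samples, each attempt wins with probability $\lambda^k/2$, so by (8) every policy has value at most $1/3$.

*Proof of (a).* The planted samples of Hypothesis 1 give an instance with $f_1=\dots=f_k$. Run the learner on the simulation, stopping it or its policy if either exceeds its budget. Estimate the value of its output within $0.02$, with probability $0.99$, from a constant number of fresh samples. Accept if the estimate exceeds $0.355$.

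Since $\frac37-\frac1{20}>0.378$, we accept with probability at least $0.65$ in the planted case and at most $0.01$ in the null case. Each step uses at most one sample, so this contradicts Hypothesis 1.

*Proof of (b).* Let $f_1,\dots,f_k$ be independent and uniform. An episode is a randomized function of $T_0$ samples $(x^i,e^i)$. Their likelihood ratio against the null is

$$\Lambda_f=\prod_{i\le T_0}\big(1+\tfrac12e^i\chi_f(x^i)\big).$$

The expectation of a query therefore differs from its null value by $\langle\psi,\Lambda_f-1\rangle$, for some $\psi$ with $|\psi|\le1$. The inner product is taken under the null law.

For an independent copy $f'$, let $\kappa=\mathbb E_x\chi_f(x)\chi_{f'}(x)$. Then $\mathbb E\kappa^2=n^{-k}$, and

$$|\langle\Lambda_f-1,\Lambda_{f'}-1\rangle|=|(1+\kappa/4)^{T_0}-1|\le2^{T_0}|\kappa|.$$

Bounding the operator norm of $\mathbb E_f(\Lambda_f-1)^{\otimes2}$ by its Hilbert–Schmidt norm gives

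$$\mathbb E_f\langle\psi,\Lambda_f-1\rangle^2\le\big(\mathbb E_{f,f'}\langle\Lambda_f-1,\Lambda_{f'}-1\rangle^2\big)^{1/2}\le2^{T_0}n^{-k/2}.\tag{9}$$

Fix the learner's randomness and answer each query with its null value. By (9) and Markov's inequality, all these answers are valid except for a fraction $N2^{T_0}n^{-k/2}/\xi^2$ of instances. The resulting policy does not depend on $f$.

Choose a constant $T_1$ with $\gamma^{T_1}\le0.01$, and apply (9), with $T_1$ in place of $T_0$, to the truncated return of this policy. Its value is at most $\frac13+0.02$ for all but an $O(n^{-k/2})$ fraction of instances. Success therefore requires $N2^{T_0}n^{-k/2}/\xi^2\ge\frac23-o(1)$.

*Proof of (c).* Let $H_x$ be the history of $k$ initial draws showing $x$. The unnormalized optimal values at $\mathsf{start}$ and $\mathsf{win}$ are $\frac3{7(1-\gamma)}$ and $\frac1{1-\gamma}$. Hence, for a guess $a$,

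$$Q^*(H_x,a)=C+\tfrac G2\,a\chi_f(x),\qquad G=\frac{2\gamma\lambda^k}{7(1-\gamma)},$$

with $C$ independent of $x$, $a$ and $f$.

As $\vartheta$ varies, the vectors $\big((\phi(H_x,+1)-\phi(H_x,-1))^\top\vartheta\big)_x$ form a subspace of $\mathbb R^{n^k}$ of dimension at most $d$. Since $\mathbb E_f\chi_f\chi_f^\top=I$, the expected squared distance of $\chi_f$ from this subspace is at least $n^k-d$. Fix an $f$ whose distance is at least this large. For every $\vartheta$, the difference of the two approximate Q-values is then wrong by at least $G\sqrt{1-d/n^k}$ at some $x$. One of the two values is wrong by at least half of that.

*Many actions.* Take $n=1$ and $f_j\equiv1$, and replace the draw by $A-2$ copies. At each level one secret copy acts as before, and the others lead to $\mathsf{dead}$. Assumption 1 still holds, and $J^*=3/7$.

Choose the secret sequence uniformly. Until the first win, the learner behaves as it would in an environment where no attempt ever wins. In that environment, $N$ training steps followed by $T_1$ steps of the output policy try at most $N+T_1$ sequences, independently of the secret. The expected value of the output is therefore at most

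$$\frac{N+T_1}{(A-2)^k}+0.01.$$

Success requires this to be at least $\frac23(\frac37-\frac1{20})>\frac14$, so $N=\Omega(A^k)$. ∎
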